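# Bayesian Probit Regression in $\tilde O(\sqrt d)$ Streaming Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coresets for probit regression grow with a complexity parameter $\mu$, and their relative error guarantee does not control the posterior. We give a streaming algorithm that samples the posterior up to total variation error $\epsilon$ and estimates the marginal likelihood up to a factor $1\pm\epsilon$. It makes $\sqrt d\,(\log N)^{O(1)}$ passes and stores $\mathrm{poly}(d,\log N,1/\epsilon)$ real numbers. Here $N$ is a known bound on $n$, $d$, $1/\epsilon$, the weights, and either $\mu$ (flat prior) or the scale of the data relative to a Gaussian prior. The result extends to all smooth convex losses of linear predictors whose size, curvature and growth are controlled by $N$, and to polytopes with known inner and outer radii. Computation on the stored data is not counted.

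## 1 Bayesian Probit Regression

**Situation:** A stream holds $n$ points $x_i\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$ and weights $w_i>0$. Put $z_i=-y_ix_i^T$ and $g(u)=-\log\Phi(-u)$.

**Posterior:** For a centered Gaussian prior with precision $Q\succ0$, or for the flat prior $Q=0$, the posterior is
$$\pi(\beta)\propto\exp\Big(-\sum_iw_ig(z_i\beta)-\tfrac12\beta^TQ\beta\Big).$$

**Streaming model:** A pass reads all points in an arbitrary order. We count passes and stored real numbers. A stored point with its loss counts as $O(d)$ numbers. Computation on stored data is exact and free.

**General losses:** We prove the result for the following larger class.

**Definition 1.** *Let $Z\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $z_i$, and let $g_1,\dots,g_n$ be smooth. The objective $f(\beta)=\sum_ig_i(z_i\beta)$ is $N$-regular if $n\le N$ and*
$$0\le g_i''\le N,\qquad |g_i(0)|+|g_i'(0)|\le N,\qquad f(\beta)\ge\|Z\beta\|/N-N\quad\forall\beta .$$

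**Theorem 1.** *Let $f$ be $N$-regular for a known $N\ge 2$, and let $1/N\le\epsilon<1$. There is a randomized streaming algorithm with $\sqrt d\,(\log N)^{O(1)}$ passes and $\mathrm{poly}(d,\log N,1/\epsilon)$ stored numbers that returns*

1. *a point whose law is within total variation distance $\epsilon$ of $\pi\propto e^{-f}$, and*
2. *a number that lies in $(1\pm\epsilon)\int e^{-f}$ with probability at least $1-\epsilon$.*

The proof is completed in section 6.

**Corollary 1.** *Theorem 1 applies to the probit posterior with $N=O(n+d+\mu+\max_iw_i+1/\epsilon)$ in each of the following cases.*

1. *The prior is flat, and $Z$ has rank $d$ and is $\mu$-complex: $\sum_{z_i\beta<0}w_i(z_i\beta)^2\le\mu\sum_{z_i\beta>0}w_i(z_i\beta)^2$ for all $\beta$.*
2. *The prior is Gaussian and $\mu\ge\sum_iw_iz_iQ^{-1}z_i^T$. The data may be separable.*

*Proof.* Use the rows $\sqrt{w_i}z_i$ and the losses $w_ig(u/\sqrt{w_i})$. We have $0<g''<1$ [Sampford, 1953] and $g(u)\ge u^2/2$ for $u\ge0$ [Notes, Lemma 1]. In the second case, append the rows of $Q^{1/2}$ with loss $u^2/2$. In both cases the new matrix $Z$ satisfies $f(\beta)\ge\|Z\beta\|^2/(2+2\mu)$. □

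**Earlier work:** Our starting point is [Notes]. It gives an $\Omega(n/\log n)$ lower bound for probit coresets and bounds the total sensitivity of $\mu$-complex data by $O(\mu d)$. The streaming coresets of [Munteanu et al., 2022] and [Woodruff and Yasuda, 2023] have size polynomial in $\mu$. Their error $\epsilon f$ allows a factor $e^{\epsilon f}$ in the density, and $f$ is typically of order $n$.

The sampler of [Albert and Chib, 1993] needs one pass per iteration, but it can need almost $n$ iterations [Ascolani and Zanella, 2025]. On polytopes, Dikin walks take $\tilde O(d^2)$ steps [Laddha et al., 2020, Kook and Vempala, 2024], and Riemannian Hamiltonian Monte Carlo takes $\tilde O(n^{1/3}d^{4/3})$ steps [Gatmiry et al., 2024]. Every step reads all constraints. See [Gu et al., 2026] and [Liu et al., 2026] for recent progress on running time and oracle complexity.

We know of no earlier sampler for arbitrary probit data or polytopes with $o(d)$ passes and memory polynomial in $d$ and $\log N$. Theorem 1 matches the $\tilde O(\sqrt d)$ iterations of [Lee and Sidford, 2014] for linear programming.

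**Approach:** We run a Langevin process and draw a new coreset in every pass. Position-dependent friction keeps each coreset valid for a time of about $\tau$, so mixing takes $\tilde O(1/\tau)$ passes. To keep the friction from slowing the process, we add a term $\tau P$ to the objective whose curvature dominates it.

The central estimate, lemma 5, shows that $P$ is $\tilde O(1+\tau d)$ at almost all sampled points, whatever the data. Halving $\tau$ therefore takes $\tilde O(\tau\sqrt d)$ annealing steps, or $\tilde O(\sqrt d)$ passes. Once $\tau$ is slightly below $1/\sqrt d$, the added term can be removed by rejection.

**Conventions:** We may assume that $N$ is large. Let $\ell=\lceil\log^3N\rceil$. We write $A\lesssim B$ if $A\le\ell^CB$ for an absolute constant $C$. A quantity is *negligible* if it is smaller than every fixed power of $1/N$. The letter $\xi$ denotes a standard Gaussian variable or vector, and $\phi=\Phi'$.

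We use these facts about a log-concave law $\propto e^{-U}$ on $\mathbb R^d$ with mean $\bar\beta$ and covariance $\Sigma$.

- **(F1)** We have $\Pr(\|\beta-\bar\beta\|>t\sqrt{\operatorname{tr}\Sigma})\le e^{1-t}$. If $d=1$, the density is at most $\Sigma^{-1/2}$ and each side of the mean has probability at least $1/e$ [Lovász and Vempala, 2007].
- **(F2)** If $\Sigma=I$, then $U\le\min U+O(d)$ within distance $1/9$ of $\bar\beta$ [Lovász and Vempala, 2007, Fradelizi, 1997].
- **(F3)** If $\Sigma=I$, the Poincaré constant is $O(\log2d)$ and the density is at most $(C\log2d)^{d/2}$ [Klartag, 2023].
- **(F4)** If $\nabla^2U\succ0$ and $q\ge2$, then $\|\psi-\mathbb E\psi\|_{L^q}\le Cq\,\|(\nabla\psi^T(\nabla^2U)^{-1}\nabla\psi)^{1/2}\|_{L^q}$. This is the standard moment form of the inequality of [Brascamp and Lieb, 1976].
- **(F5)** We have $\|U-\mathbb EU\|_{L^q}\le Cq\sqrt d$ [Bobkov and Madiman, 2011].
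- **(F6)** For smooth $U$ and fixed $\beta'$, integration by parts gives $\mathbb E[\nabla U\cdot(\beta-\beta')]=d$. Hence $\mathbb EU\le U(\beta')+d$.

## 2 Smoothing

Let $\kappa=N^{-8}$, $\lambda_0=\kappa/N^3$ and $\lambda\in[0,1]$. We work with
$$h_i(u)=\lambda g_i(u)+\kappa u^2/2,\qquad F(\beta)=\sum_ih_i(z_i\beta).$$
Then $\kappa\le h_i''\le2N$ and $(\lambda+\lambda_0)g_i''\le h_i''$. For a loss $h$ and $a>0$, write $\bar h(u,a)=\mathbb Eh(u+a\xi)$ and $\omega(u,a)=\mathbb Eh''(u+a\xi)$.

**Lemma 1.** *Let $h$ be smooth with $0\le h''\le2N$. Then*
$$h'(u+a)-h'(u-a)\le5a\omega,\qquad|\partial_u\bar h-h'(u)|\le2a\omega,\qquad\partial_a\bar h=a\omega .$$
*If also $h''\ge\kappa$, then*
$$\mathbb E[\xi^2h''(u+a\xi)]\le\ell\omega,\qquad a^2\omega\lesssim\bar h-h(u),\qquad|\partial_u\log\omega|+|\partial_a\log\omega|\lesssim1/a .$$

*Proof.* Taylor's formula gives $|\partial_u\bar h-h'(u)|\le a\int h''(u+at)\Phi(-|t|)\,dt$ and
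$$\bar h-h(u)=a^2\int h''(u+at)\,\mathbb E(\xi-|t|)_+\,dt.\tag1$$
The first three claims follow from $\phi(1)>1/5$, from $\Phi(-|t|)\le2\phi(t)$, and from Gaussian integration by parts.

The event $\xi^2>\ell/2$ contributes less than $\kappa\le\omega$ to $\mathbb E[\xi^2h'']$, which proves the fourth claim. The fifth follows from the fourth by (1), the bound $\mathbb E(\xi-|t|)_+\ge c\,\phi(t)/(1+t^2)$ and Jensen's inequality. Finally, $a\,\partial_u\omega=\mathbb E[\xi h'']$ and $a\,\partial_a\omega=\mathbb E[(\xi^2-1)h'']$. □

**Definition 2.** *Let $S\succ0$ satisfy $z_iSz_i^T\le N^{11}$ for all $i$. The penalty at $\beta$ is*
$$P(\beta)=\min_{G\succ0}\Big\{\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,S)\big)+\mathbb EF(\beta+G^{1/2}\xi)-F(\beta)\Big\}.$$

This is a Gaussian variational objective. Substitute $G=G_0^{1/2}B^2G_0^{1/2}$ for any fixed $G_0\succ0$. The objective then becomes $-\log\det B$ plus a convex function of $B\succ0$, as in [Challis and Barber, 2013]. So the minimizer $G=G(\beta)$ is unique and depends smoothly on all parameters.

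Put $a_i=(z_iGz_i^T)^{1/2}$ and $\omega_i=\mathbb Eh_i''(z_i\beta+a_i\xi)$. The optimality condition is
$$G^{-1}=S^{-1}+H,\qquad H=\sum_i\omega_iz_i^Tz_i.\tag2$$
The numbers $s_i=\omega_ia_i^2$ are the leverage scores of the rows $\sqrt{\omega_i}z_i$, regularized by $S^{-1}$. Their sum $m=d-\operatorname{tr}(S^{-1}G)$ is the *total leverage*. Lemma 1 and the trial matrix $e^{-\ell}S$ give
$$m\le d,\qquad m\lesssim P,\qquad 0\le P\le d\ell.\tag3$$
The unit vectors $e_i=G^{1/2}z_i^T/a_i$ satisfy $\sum_is_ie_ie_i^T\preceq I$. For symmetric $Y$ this gives the first inequality below, and the second follows by duality:
$$\sum_is_i(e_i^TYe_i)^2\le\|Y\|_F^2,\qquad\Big\|\sum_is_ic_ie_ie_i^T\Big\|_F^2\le\sum_is_ic_i^2.\tag4$$

**Lemma 2.** *It holds that $\nabla^2(F+P)\succeq H/(2\ell)$.*

*Proof.* Write $F+P=\min_BJ(\beta,B)$, with $G_0$ the minimizer at the point in question. Move $\beta$ with velocity $v$, and move $B$ from $I$ with velocity $Y$. Let $\zeta_i=z_iv/a_i$ and $y_i=e_i^TYe_i$. After dropping nonnegative terms, the second derivative satisfies
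$$J''\ge\|Y\|_F^2+\sum_ia_i^2\,\mathbb E\big[h_i''(z_i\beta+a_i\xi)(\zeta_i+y_i\xi)^2\big].$$
We have $\zeta_i^2\le2(\zeta_i+y_i\xi)^2+2y_i^2\xi^2$. Lemma 1 and (4) therefore give $v^THv=\sum_is_i\zeta_i^2\le2\ell J''$. Now minimize over $Y$. □

**Lemma 3.** *Let $\beta,\lambda,S$ move with velocities $v,\dot\lambda,\dot S$, and put $\Delta=S^{-1/2}\dot SS^{-1/2}$. Then*
$$\|G^{-1/2}\dot GG^{-1/2}\|_F\lesssim\|v\|_H+\|\Delta\|_F+\sqrt d\,|\dot\lambda|/(\lambda+\lambda_0).$$
*Let $P_0=(\lambda+\lambda_0)\sum_i(\bar g_i(z_i\beta,a_i)-g_i(z_i\beta))$. The gradients in $\beta$ satisfy*
$$\|\nabla P\|_{H^{-1}},\ \|\nabla P_0\|_{H^{-1}},\ \|\nabla m\|_{H^{-1}}\lesssim\sqrt m,\qquad\|\nabla\operatorname{tr}(\Delta S^{-1/2}GS^{-1/2})\|_{H^{-1}}\lesssim\|\Delta\|_F .$$

*Proof.* The optimal $B$ moves with velocity $Y=\frac12G^{-1/2}\dot GG^{-1/2}$. Since $\partial_B^2J\succeq I$, the norm $\|Y\|_F$ is at most that of the mixed derivative of $J$. This derivative is
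$$\sum_ia_i^2\big(\zeta_i\,\mathbb E[\xi h_i'']+\dot\lambda\,\mathbb Eg_i''\big)e_ie_i^T-W^T\Delta W,\qquad W=S^{-1/2}G^{1/2}.$$
We have $\|W\|\le1$ by (2), so lemma 1 and (4) prove the first claim.

Now let only $\beta$ move. By lemma 1, the derivatives of $P$, $P_0$ and $m$ have absolute value $\lesssim\sum_is_i(|\zeta_i|+|y_i|)\lesssim\sqrt m\,\|v\|_H$. The trace has derivative $2\operatorname{tr}(\Delta WYW^T)$, whose absolute value is $\lesssim\|\Delta\|_F\|v\|_H$. □

## 3 Total Leverage

This section replaces the bound on the total sensitivity in [Notes]. We first show that a random point of a polytope is the center of a large ball inside it, once a few directions have been given up. We write $\Pi_L$ for the orthogonal projection onto $L$ and put $\sigma_0=1/(4\pi\ell)$.

**Lemma 4.** *Let $\nu$ be a log-concave density on an affine space of dimension at most $d$. Suppose that, for every $j$, its $j$-dimensional marginals are bounded by $e^D\ell^j$, where $D\ge0$. Let $c_1,\dots,c_{2n}$ be affine functions that are nonnegative on its support, and let $0<r\le1$. Then, with probability $1-e^{-\Omega(\ell)}$ over $\beta\sim\nu$, there is a subspace $L$ of codimension $\lesssim1+D+rd$ such that $r\|\Pi_L\nabla c_i\|\le c_i(\beta)$ for all $i$.*

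*Proof.* We reveal $\beta$ in steps. At every stage its conditional law is $\nu$ restricted to a convex cell in a translate of the current subspace $L$. Initially $L$ consists of all directions.

- *Thin step.* If some unit vector in $L$ has conditional standard deviation below $\sigma_0$, reveal that coordinate of $\beta$ and remove the direction from $L$.
- *Wall step.* Otherwise let $\rho=\min_ic_i(\beta)/\|\Pi_L\nabla c_i\|$, ignoring zero denominators. If $\rho\ge r$, or if no index remains, stop. If not, reveal $\rho$ and the first index $i$ attaining it, and remove the direction $\Pi_L\nabla c_i$ from $L$.

Each step imposes only linear conditions, so the cell stays convex. The final $L$ has the required property. It remains to count the steps.

Consider a wall step. By (F1), the support of the conditional density $p$ contains a ball of radius $\sigma_0/e$ about its mean $\bar\beta$. Shrink the support about $\bar\beta$ by the factor $1-t$, where $t=1/(2d)$. By log-concavity and Jensen's inequality, the shrunken set has probability at least
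$$(1-t)^d\,\mathbb E\big[(p(\bar\beta)/p(\beta))^t\big]\ge(1-t)^d\ge1/2 .$$
Its points have distance at least $\sigma_0/(2ed)$ from the boundary of the cell.

Let $\rho'$ be the value from the previous wall step, or $0$ if there was none. The whole cell satisfies $c_i\ge\rho'\|\Pi_L\nabla c_i\|$ for all $i$, since $L$ only shrinks. Hence $\rho\ge\rho'+\sigma_0/(2ed)$ with conditional probability at least $1/2$. With probability $1-e^{-\Omega(\ell)}$ there are thus $k_1\lesssim1+rd$ wall steps.

To count thin steps, let $M_j$ be the integral of $\nu$ over the cell after $j$ steps, with $M_0=1$. The outcome of step $j$ has conditional density $p_j=M_j/M_{j-1}$. By Cauchy–Schwarz, the integral of $\sqrt{p_j}$ over the outcomes that do not stop is at most $\sqrt{b_j}$. Here $b_j=2n$ for a wall step and $b_j=2\pi\sigma_0=1/(2\ell)$ for a thin step. For the latter, use the weight $1+u^2/\sigma_0^2$, centered at the mean.

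Thus $\prod_j(b_jp_j)^{-1/2}$, set to zero on stopping, is a nonnegative supermartingale. With probability $1-e^{-\ell}$ it never exceeds $e^\ell$. Also, $M_j$ is at most a value of a $j$-dimensional marginal. After $k_1$ wall steps and $k_2$ thin steps we get
$$e^{-2\ell}(2n)^{-k_1}(2\ell)^{k_2}\le M_{k_1+k_2}\le e^D\ell^{k_1+k_2}.$$
Therefore $k_2\lesssim1+D+k_1$. □

**Lemma 5.** *Let $S=\tau^2V$ with $\tau\le\ell^{-2}$, and let $\nu\propto e^{-F-\alpha P}$ with $0\le\alpha\le1/2$. Suppose that $V/2\preceq\operatorname{Cov}(\nu)\preceq2V$. Then $P\lesssim1+\tau d$ with probability $1-e^{-\Omega(\ell)}$ under $\nu$.*

*Proof.* Choose coordinates with $V=I$. By lemma 2, the potential of $\nu$ minus $F/2$ is convex. By (F3), the $j$-dimensional marginals of $\nu$ are bounded by $\ell^j$.

Call $\beta$ *typical* if, for every set of at most $\ell$ rows, the marginal of $\nu$ on their span has density at least $e^{-\ell^3}$ at $\beta$. Each such marginal has mass at most $e^{-\ell^2}$ outside a ball of radius $\ell^3$, and this ball has volume at most $(2\ell^3)^\ell$. By a union bound, $\beta$ is typical with probability $1-e^{-\ell}$.

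Let $\nu'$ be $\nu$ conditioned on the values that at most $\ell$ of the $z_i\beta$ take at some typical point. Its marginals satisfy the hypothesis of lemma 4 with $D=O(\ell^3)$. We claim that there are a number $K\lesssim1+\tau d$, independent of $\nu'$, and functions $r_i\ge0$ such that
$$\nu'\Big(P>K+\sum_ir_i(z_i\beta)\Big)\le e^{-\Omega(\ell)},\qquad\sum_i\mathbb E_{\nu'}r_i\le K/2.\tag5$$

*The first bound in (5).* If $u_i=z_i\beta$ is constant under $\nu'$, put $r_i=0$. Otherwise let $\sigma_i$ be its standard deviation. Let $u_i^-<u_i^+$ cut off tails of probability $e^{-\ell}$ each, and put $\delta_i(u)=\min(u-u_i^-,u_i^+-u)$.

Condition on the polytope where all $\delta_i(u_i)\ge0$, and apply lemma 4 with $r=\ell^2\tau$. Intersect the resulting subspace with the span of the eigenvectors of $\operatorname{Cov}(\nu')$ that have eigenvalue at least $\sigma_0^2$. If there are $k$ other eigenvectors, the marginal on their span has a density value of at least $(2\pi e\sigma_0^2)^{-k/2}$, because Gaussians maximize entropy. This forces $k\le D$. We obtain a subspace $L$ of codimension $\lesssim1+\tau d$ in $\mathbb R^d$ such that
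$$\tau\|\Pi_Lz_i^T\|\le\min\big(\delta_i(u_i)/\ell^2,\ \tau\sigma_i/\sigma_0\big).$$
The left side is zero for constant $u_i$.

Insert $\tau^2(\Pi_L+e^{-\ell}\Pi_{L^\perp})$ into definition 2. The relative entropy is $\lesssim1+\tau d$. By (1), point $i$ contributes a negligible amount plus at most
$$r_i(u_i):=\frac{\tau\sigma_i}{\sigma_0}\Big(h_i'\big(u_i+\delta_i(u_i)/\ell\big)-h_i'\big(u_i-\delta_i(u_i)/\ell\big)\Big).$$
We set $r_i=0$ outside $[u_i^-,u_i^+]$.

*The second bound in (5).* For fixed $w$, let $p=\nu'(u_i\ge w)$. The event $|u_i-w|\le\delta_i(u_i)/\ell$ implies $w\le u_i^+$ and $u_i\ge w-(u_i^+-w)/(\ell-1)$. The function $-\log\nu'(u_i\ge\cdot)$ is convex and nonnegative, and it equals $\ell$ at $u_i^+$. So the event has probability at most $e^2p$. By symmetry it also has probability at most $e^2(1-p)$.

The density of $u_i$ is at most $1/\sigma_i$. Its conditional means above and below $w$ therefore differ by at least $\sigma_i/2$, which gives
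$$\operatorname{Cov}(1_{u_i\ge w},u_i)\ge\sigma_ip(1-p)/2 .$$
Integrating against $h_i''(w)\,dw$ yields $\mathbb Er_i\lesssim\tau\operatorname{Cov}(h_i'(u_i),u_i)$. These covariances sum to at most $2d$, by (F6) and because the potential minus $F/2$ is convex. This proves (5).

*Amplification.* Let $\mathcal T$ be the event that $\beta$ is typical and $P>2K$. Let $b_j$ be the supremum of $\nu'(\mathcal T)$ over conditionings on $j$ of the values $z_i\beta$. Conditionings that contain no typical point contribute zero. For $j<\ell$, (5) gives
$$\nu'(\mathcal T)\le e^{-\Omega(\ell)}+\frac1K\sum_i\mathbb E_{\nu'}\big[r_i(u_i)\,\nu'(\mathcal T\mid u_i)\big]\le e^{-\Omega(\ell)}+b_{j+1}/2 .$$
Since $b_\ell\le1$, we conclude that $b_0\le e^{-\Omega(\ell)}$. □

## 4 Langevin Dynamics

**Definition 3.** *A configuration is a triple $(\lambda,\tau,V)$ with $1/N\le\tau\le\ell^{-2}$ and $V\succ0$. It determines $S=\tau^2V$, the potential $U=F+\tau P$ and the law $\nu\propto e^{-U}$. It is calibrated if $V/2\preceq\operatorname{Cov}(\nu)\preceq2V$.*

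Fix a calibrated configuration and coordinates with $V=I$. By lemma 2, $\tau H\preceq2\ell\,\nabla^2U$. For a rate $1\le R\le N^{O(1)}$, put
$$\Gamma=I+\tau H(\beta),\qquad A=\Gamma(RI+\Gamma)^{-1}.$$
Our process follows
$$d\beta=v\,dt,\qquad dv=-\nabla U\,dt-v\,dt+\sqrt2\,dW_t .$$
In addition, at rate $R$ the velocity jumps to $v'=(I-A)v+(2A-A^2)^{1/2}\xi$.

The jumps preserve the Gaussian law of $v$, so $\nu\otimes\mathcal N(0,I)$ is stationary. They act as position-dependent friction, a device studied for example in [Sachs et al., 2017].

The generator is $\mathcal L=v\cdot\nabla_\beta-\nabla U\cdot\nabla_v-\mathcal S$. Its transport part is antisymmetric. The operator $\mathcal S$ is symmetric, with
$$\mathcal E(\psi):=\langle\psi,\mathcal S\psi\rangle=\mathbb E\|\nabla_v\psi\|^2+\tfrac R2\,\mathbb E\big(\psi(\beta,v)-\psi(\beta,v')\big)^2.$$
The jumps are a bounded perturbation of the kinetic Langevin generator. Hence the smooth compactly supported functions form a core [Helffer and Nier, 2005].

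The next proof uses the method of [Dolbeault et al., 2015]. The speed-up that convexity gives to kinetic dynamics was established in [Cao et al., 2023].

**Lemma 6.** *Let $\beta_0$ have density at most $3\nu$, and let $v_0$ be an independent standard Gaussian. Then the law of $\beta$ at time $\ell^2$ has negligible total variation distance from $\nu$.*

*Proof.* For $\psi$ of mean zero, let $\psi_0$ be its average over $v$, and put $\psi_1=\psi-\psi_0$. Then $\mathcal E(\psi)\ge\|\psi_1\|^2$. Solve $-\Delta\chi+\nabla U\cdot\nabla\chi=\psi_0$ and define $\mathcal B\psi=v\cdot\nabla\chi$. By (F3) and Bochner's identity,
$$\|\nabla\chi\|^2\le\ell\|\psi_0\|^2,\qquad\mathbb E\|\nabla^2\chi\|_F^2+\mathbb E[\nabla\chi^T\nabla^2U\,\nabla\chi]\le\|\psi_0\|^2 .$$
Since $RA\preceq I+2\ell\,\nabla^2U$, it follows that $\mathcal E(\mathcal B\psi)\le4\ell\|\psi_0\|^2$. Hence
$$\langle\mathcal L\psi,\mathcal B\psi\rangle=\|\psi_0\|^2-\langle\psi_1,v^T\nabla^2\chi\,v-\Delta\chi\rangle-\langle\mathcal S\psi,\mathcal B\psi\rangle\ge\tfrac12\|\psi_0\|^2-3\ell\,\mathcal E(\psi).$$

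Next write $\mathcal B\mathcal L\psi=v\cdot\nabla\chi'$. Then $\|\nabla\chi'\|^2=\langle\mathcal L\psi,\chi'\rangle=-\langle\psi_1,v\cdot\nabla\chi'\rangle$. This gives $|\langle\psi,\mathcal B\mathcal L\psi\rangle|\le\|\psi_1\|^2$.

The functional $\|\psi\|^2-\langle\psi,\mathcal B\psi\rangle/(4\ell)$ is within a factor $2$ of $\|\psi\|^2$. By the two estimates, its derivative along the semigroup is at most $-\|\psi\|^2/(8\ell)$. At time $\ell^2$ the semigroup therefore has norm $e^{-\Omega(\ell)}$ on functions of mean zero. The claim follows by duality. □

Let $\mathcal K=\{\beta:\operatorname{tr}G(\beta)^{-1}\le R/\tau\}$.

**Lemma 7.** *Let $b(\beta)$ be a measurable vector field that vanishes outside $\mathcal K$ and satisfies $b^TGb\le1$. Let $N^{-2}\le T\le\tau$. Except with negligible probability, the stationary process satisfies*
$$\sup_{t\le T}\Big|\int_0^tb\cdot v\Big|\lesssim\sqrt{T/\tau}.$$

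*Proof.* For any bounded field $c(\beta)$, the variable $c\cdot v$ is Gaussian given $\beta$. By Jensen's inequality, the average of $(c\cdot v)^2$ over a fixed time interval is $\lesssim\sup\|c\|^2$, except with negligible probability. We call this the averaging bound.

By (2) we can split $b=b_1+b_2$ with $b_1=\tau^{-2}Gb$ and $b_2=HGb$. We have $\|b_1\|\le1/\tau$, so $b_1$ contributes $\lesssim T/\tau$. Moreover $\|b_2\|^2\le\|b\|^2\le R/\tau$, and
$$b_2^T(RA)^{-1}b_2=b_2^T\Gamma^{-1}b_2+\|b_2\|^2/R\le2/\tau .$$

Put $w=(A^{-1}b_2)\cdot(v-v')$. Given $(\beta,v)$, it has mean $b_2\cdot v$ and variance at most $4R/\tau$. The pair $(v,v')$ is exchangeable. For $\|\psi\|=1$, $\psi'=\psi(\beta,v')$ and $\theta\in\mathbb R$, we obtain
$$\theta\,\mathbb E[(b_2\cdot v)\psi^2]=\frac\theta2\,\mathbb E[w(\psi-\psi')(\psi+\psi')]\le\mathcal E(\psi)+\frac{\theta^2}{2R}\mathbb E[(b_2\cdot v)^2\psi^2]+\frac{2\theta^2}\tau .$$

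The Feynman–Kac bound of [Wu, 2000] states that
$$\mathbb E\exp\int_0^t\Psi\le\exp\Big(t\sup_{\|\psi\|=1}\big(\mathbb E[\Psi\psi^2]-\mathcal E(\psi)\big)\Big).$$
It extends from bounded $\Psi$ to $\Psi$ bounded above by truncation and Fatou's lemma. Apply it to $\Psi=\theta\,b_2\cdot v-\theta^2(b_2\cdot v)^2/(2R)$ with $\theta=\pm\sqrt{\tau/T}$. The right side is at most $e^2$. The integral of the quadratic term is $\lesssim1$ by the averaging bound. Markov's inequality now proves the claim for each fixed $t$.

Finally, take a union bound over a fine grid of $N^{O(1)}$ times, and use the averaging bound between grid points. □

Let $\gamma=\ell^{-C}$ for a sufficiently large constant $C$. Call $\beta$ *near* $\beta_0$ if, for all $i$, both $|z_i(\beta-\beta_0)|$ and $|a_i(\beta)-a_i(\beta_0)|$ are at most $\gamma\,a_i(\beta_0)$.

**Lemma 8.** *For $\delta\ge N^{-O(1)}$ there are $R=\mathrm{poly}(d,\ell,1/\tau,1/\delta)$ and $T\le\tau$ with $\tau/T\lesssim1$ such that, with probability $1-\delta$, the stationary process stays in $\mathcal K$ and near $\beta_0$ during $[0,T]$.*

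*Proof.* By (F2) and convexity, $c\|\nabla U\|\le\nabla U\cdot(\beta-\bar\beta)+O(d)$ for a constant $c>0$. So $\mathbb E\|\nabla U\|=O(d)$ by (F6). Integration by parts against the field $\nabla U/(1+\|\nabla U\|^2)^{1/2}$ gives
$$\mathbb E\big[\operatorname{tr}\nabla^2U\,(1+\|\nabla U\|^2)^{-3/2}\big]\le\mathbb E\|\nabla U\|.$$
Also $\operatorname{tr}G^{-1}\le d/\tau^2+(2\ell/\tau)\operatorname{tr}\nabla^2U$. Two applications of Markov's inequality give a polynomial $R$ for which $\operatorname{tr}G(\beta_0)^{-1}\le R/(2\tau)$ with probability $1-\delta/2$.

By lemma 3, the gradients $b$ of $\log\operatorname{tr}G^{-1}$ and of each $\log a_i$ satisfy $b^TGb\lesssim1$. Restrict them to $\mathcal K$ and apply lemma 7, with $\tau/T$ a large enough power of $\ell$. The process then stays in $\mathcal K$, and every $a_i$ changes by a factor within $1\pm\gamma$.

Now apply lemma 7 to the field $2^{-j}z_i^T$ restricted to $\mathcal K\cap\{a_i\le2^j\}$. Only $O(\log N)$ integers $j$ are relevant for each $i$, so we can take a union bound. The one with $2a_i(\beta_0)\le2^j<4a_i(\beta_0)$ gives the bound on $|z_i(\beta_t-\beta_0)|$. □

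## 5 Coresets

**Definition 4.** *A reference at $\beta_0$ is a matrix $G_0$ with $(1-\gamma)G(\beta_0)\preceq G_0\preceq(1+\gamma)G(\beta_0)$. Let $s_i^0$ be the score computed from $\beta_0$ and $G_0$ by the formula for $s_i$. Draw $k$ indices independently with probabilities $p_i\propto s_i^0$, and let $\hat w_i$ be the number of draws of $i$ divided by $kp_i$. The local coreset is*
$$\hat F(\beta)=\sum_i\hat w_ih_i(z_i\beta)+c\cdot\beta,$$
*where $c$ is chosen so that $\nabla\hat F(\beta_0)=\nabla F(\beta_0)$. We define $\hat P,\hat G,\hat U,\hat A$ from $\hat F$ as $P,G,U,A$ were defined from $F$.*

One pass of weighted reservoir sampling builds $\hat F$. The linear term is a control variate, as in [Baker et al., 2019].

**Lemma 9.** *Fix $\beta$ near $\beta_0$, and let $k\ge d^2\ell^{C'}$ for a large constant $C'$. Except with negligible probability, it holds at $\beta$ that*
$$\|G^{1/2}\hat G^{-1}G^{1/2}-I\|_F+\|G^{1/2}(\nabla\hat U-\nabla U)\|\lesssim d^2/\sqrt k .$$

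*Proof.* Lemma 1 and the choice of $\gamma$ give $s_i(\beta)\le2s_i^0$ and $\sum_is_i^0\le2d$. Hence $s_i/p_i\le4d$ and $\sum_i\hat w_is_i\le4d$. Consider $\sum_i(\hat w_i-1)X_i$, where $X_i$ is one of
$$s_ie_ie_i^T,\qquad\big(h_i'(z_i\beta)-h_i'(z_i\beta_0)\big)a_ie_i,\qquad\big(\partial_u\bar h_i(z_i\beta,a_i)-h_i'(z_i\beta)\big)a_ie_i .$$
By lemma 1, each $X_i$ has Euclidean norm at most $5s_i$. Each sum is thus a centered average of $k$ independent vectors of norm $O(d)$. By the bounded differences inequality its norm is $\lesssim d/\sqrt k$, except with negligible probability.

Write $\hat G=G^{1/2}\hat B^2G^{1/2}$. The first sum is the gradient at $B=I$ of the objective that defines $\hat P$. That objective is $-\log\det B$ plus a convex function, so $\|\hat B-I\|_F\lesssim d/\sqrt k$.

The second sum is $G^{1/2}(\nabla\hat F-\nabla F)$. The third would be $G^{1/2}(\nabla\hat P-\nabla P)$ if $\hat G$ were equal to $G$. By lemma 1, passing from $G$ to $\hat G$ changes its $i$-th weighted term by $\lesssim\hat w_is_i\,d/\sqrt k$. Summing over $i$ proves the claim. □

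**Lemma 10.** *Consider a calibrated configuration, a point with density at most $3\nu$, and a reference at that point. Let $N^{-O(1)}\le\delta\le\gamma/3$. With $\lesssim1/\tau$ passes and $\mathrm{poly}(d,\ell,1/\tau,1/\delta)$ memory, we can produce a point whose law is within $\delta$ of $\nu$. With probability $1-\delta$ we also obtain $G$ at this point up to a factor $1\pm\delta$.*

*Proof.* Split $[0,\ell^2]$ into $\lesssim1/\tau$ intervals of the length $T$ from lemma 8. At the start of each interval, build a local coreset. Then run the process with $\hat U$ and $\hat A$, which needs no further data. Use $\hat G$ at the endpoint as the next reference.

We compare this with the true process, along which coresets are drawn by the same rule. The true path does not depend on these draws, and its density is always at most three times the stationary one. On each interval, stop both processes when they leave $\mathcal K$ or cease to be near the starting point. By lemma 8 we can choose $R$ so that the true process is ever stopped with probability at most $\delta/4$.

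By Girsanov's theorem, the relative entropy of the two stopped laws on one interval is
$$\mathbb E\int\Big(\tfrac14\|\nabla\hat U-\nabla U\|^2+R\cdot\mathrm{KL}(\text{jump laws})\Big)dt,$$
where the expectation refers to the true process. The eigenvalues of $A$ and $\hat A$ lie in $[1/(R+1),1]$. So the jump term is at most $\mathrm{poly}(R)(1+\|v\|^2)\|\hat A-A\|_F^2$. By (2), we have $\|\hat A-A\|_F\le\tau\|\hat G^{-1}-G^{-1}\|_F/R$.

Whenever the bound of lemma 9 holds, the integrand is therefore at most $\mathrm{poly}(d,\ell,R,1/\tau)(1+\|v\|^2)/k$. When it fails, the integrand is still at most $N^{O(1)}(1+\|v\|^2)$. Indeed, on $\mathcal K$ we have $s_i\ge\kappa\tau\|z_i\|^2/R$, which bounds $\sum_i(1+\hat w_i)\|z_i\|^2$ by $N^{O(1)}$. These failures contribute a negligible amount.

For polynomial $k$, Pinsker's inequality makes the total error over all intervals at most $\delta/4$. Lemma 9 at the endpoints keeps the references accurate, and lemma 6 completes the proof. □

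## 6 Annealing

Let $\eta=\ell^{-C_0}$, where $C_0$ is large compared with the exponents hidden so far. A *phase* is one of the following moves.

- **(a)** Increase $\log(\lambda+\lambda_0)$ by at most $\eta/\sqrt d$.
- **(b)** Decrease $\log\tau$ by at most $\eta/(1+\tau\sqrt d)$.
- **(c)** At $\tau=\eta/\sqrt d$, remove the term $\tau P$ from $U$.

In (a) and (b) we also replace $V$ by an estimate $V'$ of the current covariance. Annealing with repeated covariance estimates goes back to [Kalai and Vempala, 2006]. Here the estimate enters the target itself, so its effect has to be controlled.

Write $\|M\|_V=\|V^{-1/2}MV^{-1/2}\|_F$.

**Lemma 11.** *Let $\tau\le\eta$ and $\Sigma=\operatorname{Cov}(\nu)$. Suppose that $\|\Sigma-V\|_V\le1/10$ and $\|V'-\Sigma\|_V\le1/100$. Let $\nu'$ be the law after a phase and $\Sigma'$ its covariance. Then $d\nu'/d\nu\in[1/2,2]$ outside a set that is negligible for both laws. After (a) or (b), we have $\|\Sigma'-V'\|_{V'}\le1/10$. After (c), we have $V/2\preceq\Sigma'\preceq2V$.*

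*Proof.* For $\theta\in[0,1]$, interpolate linearly in $\log(\lambda+\lambda_0)$, in $\log\tau$ and in $V$. In case (c), interpolate the coefficient of $P$. We first assume that $V_\theta/2\preceq\Sigma_\theta\preceq2V_\theta$.

A minimizer $\beta^*$ of $f$ satisfies $\|Z\beta^*\|\le2N^3$. By (F6) at $\beta^*$ and by (3),
$$\kappa\,\mathbb E\|Z\beta\|^2=O(d\ell).\tag6$$
In particular $z_iSz_i^T\le N^{10}$, so the condition in definition 2 persists.

Let $q=\sqrt\ell$, and write $[\psi]=\|\psi-\mathbb E\psi\|_{L^q(\nu_\theta)}$. By lemma 5 and (3), both $m$ and $P$ have $L^q$ norm $\lesssim1+\tau d$. We bound the contributions to $[\dot U]$ one at a time, using the envelope theorem. For the first three we combine lemma 3 with (F4) and $\nabla^2U\succeq\tau H/(2\ell)$.

- The change of $V$ contributes a constant minus $\frac\tau2\operatorname{tr}(\Delta S^{-1/2}GS^{-1/2})$, where $\|\Delta\|_F\le1$. Its size is $\lesssim\sqrt\tau$.
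- Per unit of $\log\tau$, the contribution is $\tau(P+m)$. Its size is $\lesssim\sqrt{\tau(1+\tau d)}\le1+\tau\sqrt d$.
- Per unit of $\log(\lambda+\lambda_0)$, the contribution is $U-\tau P-\frac\kappa2\|Z\beta\|^2+\lambda_0f+\tau P_0$. The terms $\tau P$ and $\tau P_0$ have size $\lesssim\sqrt d$. So does $U$, by (F5). So does the quadratic term, by (F4), (F1), (6) and $\nabla^2U\succeq\frac\kappa2Z^TZ$. Finally $[\lambda_0f]\lesssim1$, by (6) and regularity.
- In case (c), $[\dot U]=\tau[P]\lesssim\tau(1+\tau d)\le2\eta$.

In every case $[\dot U]\lesssim\sqrt\eta$. For large $C_0$ this gives $[\dot U]\le\ell^{-2}$.

In isotropic coordinates for $\nu_\theta$, we have $\operatorname{tr}(M\dot\Sigma)=-\operatorname{Cov}(\dot U,\beta^TM\beta)$ for symmetric $M$. By (F3), $\operatorname{Var}(\beta^TM\beta)\le\ell\|M\|_F^2$. Hence $\|\dot\Sigma\|_{\Sigma_\theta}\le1/\ell$. By continuity, our assumption holds for all $\theta$, and $\|\Sigma'-\Sigma\|_V=O(1/\ell)$. The claims about $\Sigma'$ follow.

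For any event $\mathcal T$, Hölder's inequality gives
$$\Big|\frac d{d\theta}\,\nu_\theta(\mathcal T)^{1/q}\Big|\le\frac1{q\ell^2}.$$
So $\nu(\mathcal T)\ge e^{-q}$ implies $\nu'(\mathcal T)>\nu(\mathcal T)/2$. The event $d\nu'/d\nu<1/2$ therefore has probability below $e^{-q}$ under both laws. The same argument applies with the laws exchanged. □

**Algorithm 1: Streaming Posterior Sampling**

**Input:** A stream defining an $N$-regular objective $f$, and an accuracy $\epsilon$.
**Output:** An approximate sample from $\pi\propto e^{-f}$.

1. Compute $Z^TZ$ in one pass. Set $\lambda=0$, $\tau=\eta$ and $V=(\kappa Z^TZ)^{-1}$.
2. Draw $\mathrm{poly}(d,\ell,1/\epsilon)$ independent particles from $\mathcal N(0,V)$. Give each the reference $(S^{-1}+\kappa Z^TZ)^{-1}$.
3. Perform phases (a) until $\lambda=1$, and then phases (b) until $\tau=\eta/\sqrt d$. In each phase:
   - Let $V'$ be the empirical covariance of one batch of particles, and discard that batch.
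   - Change the configuration and update the references of the other particles.
   - Apply lemma 10 to these particles, with shared passes and independent randomness.
4. Accept each remaining particle with probability $\min(1,e^{\tau P-1})$. Return the first one accepted.

*Proof of theorem 1.* At $\lambda=0$ the penalty is constant. So the initial particles, their references and $V$ are exact.

*References.* By lemma 3, the relative change of $G(\beta)$ along a phase has total length $\lesssim1+\sqrt d/(1+\tau\sqrt d)\lesssim1/\tau$. Split the phase into $\lesssim1/\tau$ pieces, on each of which $G(\beta)$ changes by a factor within $1\pm\gamma/3$. An accurate old value is then a reference for the next piece. Lemma 9 with $\beta=\beta_0$ restores the accuracy in one pass.

If $G$ is known up to a factor $1\pm\delta$, one more pass evaluates $P$ and $U$ with error $\lesssim d\delta$. This follows from lemma 1 and $G\preceq S$.

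*Sampling.* Suppose that the particles at the start of a phase are independent with law $\nu$. By Chebyshev's inequality and (F1), a batch of polynomial size gives $\|V'-\Sigma\|_V\le1/100$ with probability $1-\delta$. The other particles are independent of $V'$. By lemma 11, their law is within negligible distance of a density bounded by $3\nu'$, and the new configuration is calibrated. Lemma 10 brings each of them within $\delta$ of $\nu'$. These errors add up over phases and particles, so an inverse polynomial $\delta$ in lemma 10 suffices.

Lemma 11 for phase (c) and lemma 5 show that $\tau P\le1$, except with negligible probability, under both the last law and the law $\propto e^{-F}$. Step 4 therefore produces the latter law up to the errors already counted. It accepts each particle with probability at least $1/e$.

Regularity, (F6) and the equivalence of moments for log-concave laws give $\kappa\,\mathbb E_\pi\|Z\beta\|^2=O(N^{-2})$. So replacing $f$ by $F$ changes the law by $O(N^{-2})$ in total variation, and the integral by a factor $1-O(N^{-2})$.

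*The integral.* The initial value of $\int e^{-U}$ is a Gaussian integral. In each phase, including (c), it is multiplied by $\mathbb E_\nu e^{U-U'}$. By lemma 11, the variable $e^{U-U'}$ is within a factor $2$ of this mean, outside a set that is negligible for both laws. An average over polynomially many particles thus estimates every factor with inverse polynomial error and failure probability. We return the product.

*Cost.* There are $\sqrt d\,\ell^{O(1)}$ phases of type (a), each with $\ell^{O(1)}$ passes. Halving $\tau$ takes $O((1+\tau\sqrt d)/\eta)$ phases of type (b), each with $\ell^{O(1)}/\tau$ passes. Since $\tau\ge\eta/\sqrt d$, this is again $\sqrt d\,\ell^{O(1)}$ passes, and there are $O(\log 2d)$ halvings. The memory holds polynomially many particles, each with a few matrices and one local coreset. □

## 7 Notes

### 7.1 Polytopes

**Corollary 2.** *Let $K=\{\beta:x_i^T\beta\le b_i,\ i\in[n]\}$. Suppose that $K$ contains a ball of radius $r$ and lies in the ball of radius $r'$ about the origin, where $r$ and $r'$ are known. Then theorem 1 holds for the uniform distribution on $K$ and for its volume, with $N=\mathrm{poly}(n,r'/r,1/\epsilon)$.*

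*Proof.* Normalize $\|x_i\|=1$ and drop the redundant constraints with $b_i>r'$. Use the rows $t\,x_i^T$ and the losses $\log(1+e^{u-tb_i})$. Let $K_s$ be the dilate of $K$ by $1+s$ about the center of the inner ball. For $s>0$ we have $f\ge tsr$ outside $K_s$. For $0<s<1$ we have $f\le ne^{-tsr}$ on $K_{-s}$.

The volume of $K_s$ is $(1+s)^d\operatorname{vol}K$. For $t=Cd\log(n/\epsilon)/(\epsilon r)$ it follows that $\int|e^{-f}-1_K|\le\frac\epsilon{10}\operatorname{vol}K$. The lower bound on $f$ also gives the growth condition of definition 1. □

### 7.2 Limitations

Theorem 1 bounds passes and stored real numbers. Between passes, the algorithm solves convex programs and simulates a Markov process on the stored coresets. We do not analyze its running time or bit precision. The memory is polynomial in $1/\epsilon$, although the number of passes is only polylogarithmic in it. We prove no lower bound on the number of passes.
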